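# LTL$_f$ Best-Effort Synthesis against Stationary Environments in Nondeterministic Planning Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-effort strategies for LTL$_f$ goals in nondeterministic planning domains whose environment is *stationary*: its reaction to each state and action is unknown but fixed. Against arbitrary environments, best-effort synthesis has the same complexity as strong planning. Against stationary ones, we show that it is PSPACE-complete in the goal and EXPSPACE-complete in the compactly represented domain. The latter holds for a fixed goal on which stationarity does not affect the existence of strong or cooperative solutions. On explicitly listed domains, synthesis for a fixed goal takes polynomial time if the goal is decided within a bounded number of steps, and is NP-hard otherwise. For reach-avoid goals on such domains, we give a greedy algorithm with an NP oracle that finds a dominant strategy whenever one exists, and we prove that deciding existence is coNP-complete.

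## 1 Introduction

When no strategy guarantees its goal, an agent can still avoid strategies that are dominated by others. This principle was studied for games on graphs in [5, 9], and it underlies best-effort synthesis for Linear Temporal Logic on finite traces (LTL$_f$) [2]. De Giacomo, Parretti and Zhu [6] developed it for fully observable nondeterministic (FOND) planning domains. They showed that a best-effort solution can be assembled from a strong and a cooperative one, so that doing one's best costs little more than winning. The recent planner FONDANT [4] uses the same decomposition.

In [6], strategies are compared on all environments, including those that react to the entire history. Unlike a logical specification, however, a planning domain has states, which are meant to record what matters about the world. Nondeterminism then often expresses ignorance: the world always responds in the same way to a given action in a given state, but the modeler does not know how. We call such an environment *stationary*. This paper asks whether best-effort synthesis remains as cheap as strong and cooperative planning when the environment is stationary.

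Under standard complexity assumptions, it does not. Specifically, we prove the following.

- Stationary best-effort synthesis has the complexity shown in the table below. Hardness in the domain holds for the goal $p_1\,\mathcal U\,(p_2\,\mathcal U\,g)$, for which strong and cooperative planning are unaffected by stationarity (Theorem 2).
- On explicit domains, a fixed goal admits polynomial-time synthesis if it is decided within a bounded number of steps. For every other LTL$_f$ goal, including $\Diamond g$, synthesis is NP-hard (Theorem 3).
- For reach-avoid goals, greedy safe exploration in any order yields a dominant solution whenever there is one. On explicit domains, deciding existence is coNP-complete (Theorems 4 and 5).

| Input | Arbitrary environments [6] | Stationary environments |
|---|---|---|
| Goal | 2EXPTIME-complete | PSPACE-complete |
| Compact domain | EXPTIME-complete | EXPSPACE-complete |
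| Both | 2EXPTIME-complete | EXPSPACE-complete |

The closest earlier work is by Hunter, Pérez and Raskin [11], who minimize regret against memoryless adversaries, in the spirit of the Canadian traveller problem [14]. Our general algorithm adapts their idea of recording the reactions observed so far. For the payoff Sup, they show that the regret threshold problem is coNP-hard and in PSPACE. A dominant solution for reachability is a zero-regret strategy for Sup with weights 0 and 1. For this case, Theorem 5 lowers their upper bound, the best we know of, to a tight one.

Raju, Ehlers and Topcu [15] prove that *winning* against a memoryless, partially informed opponent is PSPACE-complete. Our lower bounds concern goals for which winning is easy. Two other lines of work compare choices across all fixed transition probabilities: the never-worse relation between states [12], and best-effort policies for robust MDPs [1]. Neither concerns an agent that learns during execution.

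**Running Example.** A robot must fetch a block from a table. It can *walk* to the table safely, or *squeeze* through a gap where it may get stuck. At the table it can *ask* a human for the block, and nothing changes if the human declines. It can also *grab* the block, which either succeeds or breaks it. Against arbitrary environments, squeezing and then asking forever is best-effort, since the human might help only a robot that squeezed, and only after many requests. Against stationary environments, the robot should walk, ask once, and then grab.

## 2 Preliminaries

**LTL$_f$ Basics.** LTL$_f$ formulas are built from atoms with Boolean connectives, $\bigcirc$ (Next) and $\mathcal U$ (Until), and are interpreted on finite nonempty traces [7]. We write $\Diamond\varphi$ for $\mathit{true}\,\mathcal U\,\varphi$. As in [6], an infinite trace *achieves* $\varphi$ if one of its prefixes satisfies $\varphi$.

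The finite traces that have a prefix satisfying $\varphi$ are recognized by an NFA $\mathcal N_\varphi$. Its states have polynomially many bits, its transitions can be checked in polynomial space, and its accepting states are absorbing [7, 8]. The subset construction gives a DFA $\mathcal A_\varphi$ with states $Q$, initial state $q_0$ and transition function $\varrho$. A state of $\mathcal A_\varphi$ has exponentially many bits, and acceptance persists once reached.

**Complete Problems.** We use three standard facts.

- LTL$_f$ satisfiability is PSPACE-hard over a fixed set of atoms. This follows from the Turing machine encoding of [7, 17], applied to one machine with a PSPACE-complete language.
- Truth of quantified Boolean formulas (QBFs) in prenex 3-CNF is PSPACE-hard [18].
- The same problem is EXPSPACE-hard when the formula is given by a circuit that maps a binary index $i$ to the $i$-th quantifier and the $i$-th literal occurrence. This is the succinct version of the previous fact [13, 19].

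## 3 Framework

### 3.1 Stationary Environments

A domain $\mathcal D$ in the sense of [6] has states, which are valuations of fluents, an initial state $s_0$, agent actions and environment reactions. Every state has a legal action, and every legal action has a legal reaction. Distinct reactions lead to distinct states, so we identify the reactions to a legal pair $(s,a)$ with the set $\mathit{Out}(s,a)$ of possible successors. An agent strategy $\sigma$ maps histories to legal actions.

A domain is *explicit* if its reachable states and transitions are listed. It is *compact* if its preconditions and transitions are given by Boolean circuits.

**Definition 1.** A *stationary environment* is a function $f$ with $f(s,a)\in \mathit{Out}(s,a)$ for every legal pair $(s,a)$. Given a goal $\varphi$, we denote by $\mathit{Win}(\sigma)$ the set of stationary environments against which the play of $\sigma$ achieves $\varphi$. We call $f$ *winnable* if it belongs to some $\mathit{Win}(\sigma)$.

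From now on, environments are stationary unless stated otherwise. The agent does not know $f$. Its *knowledge* is a partial environment $\kappa$, and we write $f\supseteq\kappa$ if $f$ extends $\kappa$.

We often describe a domain by an *arena*. This is a finite directed graph with an initial vertex, in which every vertex has a successor, is labeled by a set of fluents, and belongs to the agent or to the environment. An agent vertex has one deterministic action per successor. An environment vertex has a single action, with one reaction per successor. Auxiliary fluents encode the names of the vertices. An environment thus selects one successor for each environment vertex.

### 3.2 Best-Effort Synthesis against Stationary Environments

We restrict the solution concepts of [2, 3, 6] to stationary environments.

**Definition 2.** A strategy $\sigma$ is

- a *strong* solution if $\mathit{Win}(\sigma)$ contains all environments;
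- a *cooperative* solution if $\mathit{Win}(\sigma)\neq\emptyset$;
- a *dominant* solution if $\mathit{Win}(\sigma)$ contains all winnable environments;
- a *best-effort* solution if no $\sigma'$ satisfies $\mathit{Win}(\sigma)\subsetneq \mathit{Win}(\sigma')$.

Best-effort solutions exist because there are finitely many environments. If a dominant solution exists, the best-effort solutions are exactly the dominant ones.

Strategies may be large, so we ask only for their next action. Our lower bounds are therefore not caused by output size.

**Definition 3.** A *synthesizer* maps each triple $(\mathcal D,\varphi,h)$, where $h$ is a history, to an action, so that for every $\mathcal D$ and $\varphi$ the resulting strategy is best-effort. Synthesis is *in* a class $\mathsf C$ if some synthesizer is computable within the resource bounds of $\mathsf C$. It is *$\mathsf C$-hard* if every language in $\mathsf C$ is decidable in polynomial time with oracle access to an arbitrary synthesizer.

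The technique of [6] rests on the Maximality Condition: a strategy is best-effort iff, after each of its histories, it is strong if that is possible, and otherwise cooperative if that is possible. This characterization fails here, even when both notions refer to stationary environments. In the running example, "squeeze, ask once, grab" meets the condition. Yet it wins only three of the six environments won by "walk, ask once, grab".

Strong and cooperative solutions themselves need not be affected. Throughout the paper, let
$$\psi = p_1\,\mathcal U\,(p_2\,\mathcal U\,g).$$

**Proposition 1.** *The goal $\psi$ has a strong (resp. cooperative) solution against stationary environments iff it has one against arbitrary environments. On explicit domains, such solutions can be found in polynomial time. The same holds for $\Diamond g$.*

*Proof.* Let $\mathit{Pre}(X)$ be the set of states with an action whose outcomes all lie in $X$. Let $W_2$ be the least set containing the $g$-states and the $p_2$-states of $\mathit{Pre}(W_2)$. Let $W_1$ be the least set containing $W_2$ and the $p_1$-states of $\mathit{Pre}(W_1)$. If $s_0\in W_1$, the usual attractor strategy wins against arbitrary environments.

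Suppose $s_0\notin W_1$. Choose $f(s,a)$ outside $W_1$ if possible, and otherwise outside $W_2$ if possible. Since $W_2\subseteq W_1$, for $i=1,2$ we have that $f(s,a)\in W_i$ implies $s\in \mathit{Pre}(W_i)$. By backward induction, every trace that follows $f$ and satisfies $\psi$ starts in $W_1$. Hence $f$ is not winnable.

For cooperative solutions, observe that $\psi$ remains true when positions before the first $g$-state are deleted. A shortest legal trace satisfying $\psi$ therefore repeats no state, so it follows some stationary environment. Such a trace is found by graph search. The goal $\Diamond g$ is the case in which $p_1$ and $p_2$ hold everywhere. ∎

## 4 Synthesizing Best-Effort Solutions

### 4.1 Synthesis Technique

We maximize the number of environments won. A *position* is a pair $(s,q)$ of a domain state and a state of $\mathcal A_\varphi$. One position is *$\kappa$-reachable* from another if it can be reached using only state-action pairs on which $\kappa$ is defined, with the outcomes given by $\kappa$.

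An *experiment* from $(s,q,\kappa)$ consists of a $\kappa$-reachable position $(s',q')$ and a legal action $a$ with $\kappa(s',a)$ undefined. Its *score* is
$$\sum_{t\in \mathit{Out}(s',a)} N\big(t,\varrho(q',t),\kappa[(s',a)\mapsto t]\big).$$
Here $N(s,q,\kappa)$ is the number of environments extending $\kappa$ if an accepting position is $\kappa$-reachable from $(s,q)$. Otherwise it is the largest score of an experiment, or $0$ if there is none.

**Algorithm 1.** Start at $(s_0,\varrho(q_0,s_0))$ with $\kappa=\emptyset$, and proceed as follows.

1. If an accepting position is $\kappa$-reachable, move to it and stop.
2. Otherwise select an experiment of largest score, and stop if there is none.
3. Move to the position of the experiment, perform its action, record the outcome in $\kappa$, and return to step 1.

The agent moves along shortest paths and breaks ties lexicographically. After stopping it plays any legal actions.

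**Theorem 1 (Correctness).** *Algorithm 1 defines a best-effort solution. Its next action is computable in space polynomial in the explicit size $n$ of the domain and the bit length of a state of $\mathcal A_\varphi$, plus a pointer into the history.*

*Proof.* We claim that $N(s,q,\kappa)$ is the largest number of environments $f\supseteq\kappa$ that one strategy wins from $(s,q)$, and that the algorithm attains it. We use induction on the number of pairs on which $\kappa$ is undefined.

The claim is clear if an accepting position is $\kappa$-reachable. Otherwise, a strategy has the same play against all $f\supseteq\kappa$ until its first experiment, and it wins nothing without one. The outcomes of that experiment partition these environments, and the continuations after different outcomes can be chosen independently. This proves the claim. A set $\mathit{Win}(\sigma)$ of maximum size is maximal under inclusion.

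The recursion has depth at most $n$, and its values are at most $n^n$. Reachability and distances between positions are computed on the fly by Savitch's method. To find the next action, we replay the algorithm along the history. ∎

### 4.2 Computational Complexity

**Theorem 2.** *Best-effort synthesis against stationary environments is:*

- *(a) in PSPACE for every fixed domain, and PSPACE-hard for some fixed domain;*
- *(b) on explicit domains, in PSPACE for every fixed goal, and PSPACE-hard for $\psi$;*
- *(c) on compact domains, in EXPSPACE even when the goal is part of the input, and EXPSPACE-hard for $\psi$.*

*The lower bounds hold already for computing the first action on instances that have a dominant solution.*

To prove this theorem, we first encode a QBF in an arena. As in generalized reachability games [10], a clause is satisfied by visiting one of its three vertices. However, the goal $\psi$ cannot record visits. We arrange instead that each visit teaches the agent something it will need later.

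Let $\Phi$ be a prenex QBF with variables $x_1,\dots,x_n$, where $x_1$ is existential, and clauses $C_1,\dots,C_m$ of three literals each. Number the literal occurrences $(j,r)$ from $1$ to $3m$. The arena $G_\Phi$ has a sink $\top$ labeled $\{g\}$ and the following three parts. Vertices belong to the agent unless stated otherwise.

**Probes.** Each occurrence $(j,r)$ has an environment vertex $y_{j,r}$, called its *probe*. For $r=1,2$, the probe is called a *prize* and has successors $\top$ and $z_{j,r}$. The probe $y_{j,3}$ has successors $t_{j,1}$ and $t_{j,2}$. The successors of a probe other than $\top$ are its *exits*. Probes and exits are labeled $\{p_1,p_2\}$.

**Lanes.** The *lane vertices* are labeled $\{p_1\}$. They are $v_1,\dots,v_{n+1}$, and $e_{\ell,k}$ for each literal $\ell$ and $1\le k\le 3m$. The initial vertex is $v_1$.

- For $i\le n$, the vertex $v_i$ has successors $e_{x_i,1}$ and $e_{\neg x_i,1}$. It belongs to the environment if $x_i$ is universal. If $\ell$ is a literal of $x_i$, then $e_{\ell,3m+1}$ denotes $v_{i+1}$.
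- If the $k$-th occurrence is an occurrence of $\ell$, then $e_{\ell,k}$ leads to its probe, and every exit of that probe has an edge to $e_{\ell,k+1}$. Otherwise $e_{\ell,k}$ leads directly to $e_{\ell,k+1}$.

**Links.** There are vertices $c_1,\dots,c_{m+1}$ labeled $\{p_2\}$. The vertex $v_{n+1}$ leads to $c_1$, and $c_{m+1}$ is a sink. A *link* is an edge subdivided by a fresh vertex labeled $\{p_2\}$. For $j\le m$ and $r=1,2$ we add the links
$$c_j\to y_{j,r},\qquad z_{j,r}\to y_{j,3},\qquad t_{j,r}\to y_{j,r},\qquad t_{j,r}\to c_{j+1}.$$

A play achieves $\psi$ iff it reaches $\top$ without first visiting a lane vertex after a $\{p_2\}$-labeled vertex.

**Lemma 1.** *The arena $G_\Phi$ has a dominant solution for $\psi$ that starts by entering the lane of $\ell\in\{x_1,\neg x_1\}$ iff $\Phi$ is true when $x_1$ is set so as to satisfy $\ell$.*

*Proof.* An environment is winnable iff it sends some prize to $\top$. Indeed, an agent that knows the prize can traverse the lanes and then follow links to it.

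Suppose the existential player wins after choosing $\ell$. The agent follows a winning strategy at the vertices $v_i$, and returns to the lane at every exit. Unless it reaches $\top$, it arrives at $c_1$ having visited a probe of every clause. At $c_j$ it proceeds as follows.

- If it has visited a prize $y_{j,r}$, it moves through $y_{j,3-r}$ and $y_{j,3}$ to $c_{j+1}$.
- Otherwise it has visited $y_{j,3}$ and knows its outcome $t_{j,r}$. It moves through $y_{j,3-r}$, $y_{j,3}$, $y_{j,r}$ and $y_{j,3}$ again to $c_{j+1}$.

The agent thus visits every prize, unless it reaches $\top$ earlier, and it never returns to a lane after $c_1$. This strategy is dominant.

Now suppose the universal player wins after $\ell$, and let $\sigma$ start with the lane of $\ell$. We define an environment $f$ while running $\sigma$. It sends every prize to its exit. Until a $\{p_2\}$-labeled vertex is visited, it follows a winning universal strategy at the vertices $v_i$. If the first visit to $y_{j,3}$ comes through the link from $z_{j,r}$, we set $f(y_{j,3})=t_{j,r}$. The remaining values are arbitrary.

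Consider the prefix of the play before the first $\{p_2\}$-labeled vertex. The lanes it enters form a partial assignment consistent with the universal strategy. Extend it to a total assignment consistent with that strategy. This assignment falsifies some clause $C_j$, so no probe of $C_j$ occurs in the prefix.

Next consider the rest of the play, up to its next lane vertex if there is one. At that vertex the goal is lost. This part of the play can reach the probes of $C_j$ only through $c_j$, and it visits $c_j$ at most once. If it does, it continues through $y_{j,r}$, $z_{j,r}$ and $y_{j,3}$ for some $r$, and then to $t_{j,r}$ by the definition of $f$. From there, links allow it only to repeat this cycle or to leave for $c_{j+1}$.

Hence some prize of $C_j$ is never visited while the goal can still be achieved. Redirecting this prize to $\top$ gives a winnable environment that $\sigma$ loses. ∎

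*Proof of Theorem 2.* The upper bounds in (b) and (c) follow from Theorem 1.

For the lower bound in (b), let $L\in$ PSPACE and let $w$ be an input. Compute QBFs $\Phi_1$ and $\Phi_0$ on disjoint variables that are true iff $w\in L$ and iff $w\notin L$, respectively. Form a QBF $\Phi$ whose prefix is a fresh $\exists x_1$ followed by both prefixes. Add $\neg x_1$ to each clause of $\Phi_1$ and $x_1$ to each clause of $\Phi_0$. Split each resulting clause into two 3-clauses, using a fresh innermost existential variable.

Exactly one value of $x_1$ makes $\Phi$ true, and that value tells whether $w\in L$. By Lemma 1, $G_\Phi$ has a dominant solution. So every best-effort solution is dominant, and its first action reveals that value.

For the lower bound in (c), apply the same construction to QBFs given by circuits. The vertices of $G_\Phi$ then have names of polynomial length and at most three successors. Their owners, labels and successors are computable in polynomial time from their names. This yields a compact domain of polynomial size.

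For the upper bound in (a), note that a fixed domain has a constant number of environments. Given a set $X$ of them, we run their plays in lockstep. A configuration stores a partition of $X$ and, for each $f\in X$, a domain state and a state of $\mathcal N_\varphi$. Initially there is one block. A step chooses one legal action per block, advances every play and its copy of $\mathcal N_\varphi$, and splits the blocks according to the domain states reached.

Two environments share a block iff they have produced the same history. Hence $X\subseteq \mathit{Win}(\sigma)$ for some $\sigma$ iff a configuration in which all copies accept is reachable. This is decidable in polynomial space. Select the first such $X$ of maximum size and its lexicographically least shortest witnessing path, whose steps can be regenerated in polynomial space. On a history $h$, return the action that this path assigns to the block that produced $h$, or a default legal action if it assigns none. The resulting strategy wins a maximum number of environments.

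For the lower bound in (a), take the deterministic domain in which the agent freely chooses the next valuation of a fixed set of fluents. Given $L\in$ PSPACE and $w$, compute formulas $\varphi_1$ and $\varphi_0$ that are satisfiable iff $w\in L$ and iff $w\notin L$, respectively. With one more fluent $p$, take the goal
$$\bigcirc\big((p\wedge\varphi_1)\vee(\neg p\wedge\varphi_0)\big).$$
The only environment is winnable, and the first action of any solution sets $p$ iff $w\in L$. ∎

Lemma 1 also shows that deciding the existence of a dominant solution for $\psi$ is PSPACE-hard on explicit domains. This problem is in PSPACE, since we can count the winnable environments and compare the result with the initial value of $N$.

### 4.3 Tractable Goals

Call $\varphi$ *bounded* if there is a $k$ such that whether an infinite trace achieves $\varphi$ depends only on its first $k$ letters.

**Theorem 3.** *Fix an LTL$_f$ goal $\varphi$ and consider explicit domains. If $\varphi$ is bounded, best-effort synthesis takes polynomial time. Otherwise it is NP-hard, even for synthesizers that may answer arbitrarily when no dominant solution exists, and deciding the existence of a dominant solution is coNP-hard.*

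The hardness comes from a choice between two actions, neither of which can lead to a dead end.

**Lemma 2.** *From CNF formulas $\Phi_0,\Phi_1$ one can build in polynomial time an arena with goal $\Diamond g$ and initial actions $0,1$ such that:*

- *a dominant solution exists iff at most one of the formulas is satisfiable;*
- *if $\Phi_b$ is the only satisfiable one, every best-effort solution starts with $b$.*

*Proof.* Assume that both formulas have nonempty clauses over $x_1,\dots,x_n$, with $n\geq 1$. The agent vertices are $s_0$, a *hub*, and a sink $\top$, which is the only $g$-vertex. For $b=0,1$ we add the following environment vertices, where $d^b_{n+1}$ denotes $\top$.

- For each $i\le n$, the vertex $d^b_i$ has as successors the literal vertices $x_i^b$ and $\neg x_i^b$.
- Each of these two literal vertices has as successors $d^b_{i+1}$ and the hub.
- Each clause of $\Phi_b$ has a vertex whose successors are its literals in copy $b$.

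Action $b$ leads from $s_0$ to $d^b_1$. The hub has an edge to every clause vertex of both formulas.

Under any environment, the path from an environment vertex reaches the hub or $\top$. Say that the vertex *succeeds* if this path reaches $\top$ first. Let $E_b$ be the set of environments in which $d^b_1$ succeeds, and let $E$ be the set in which some clause vertex succeeds. A strategy that starts with $b$ wins a subset of $E_b\cup E$. It wins the whole set if it tries each clause vertex from the hub.

Suppose $\Phi_b$ is unsatisfiable and $f\in E_b$. The path from $d_1^b$ passes through one literal of each variable. Setting these literals to false falsifies a clause, so all literals of that clause lie on the path. Its vertex therefore succeeds. Thus $E_b\subseteq E$.

Suppose instead that $\Phi_b$ has a satisfying assignment. Route the path from $d^b_1$ to $\top$ through the false literals. Send all other literal vertices of both copies to the hub, and send each clause of $\Phi_b$ to a true literal. This environment lies in $E_b\setminus(E\cup E_{1-b})$. Both claims follow. ∎

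*Proof of Theorem 3.* Let $\varphi$ be bounded by $k$. The tree of actions and outcomes of depth $k$ has polynomial size. Give a leaf value $0$ if its branch fails the goal. Otherwise give it the number of environments consistent with its branch, which is either $0$ or a product of sizes of outcome sets. Maximizing over actions and summing over outcomes yields a strategy that wins a maximum number of environments.

Next consider $\Diamond g$. Taking $\Phi_0=\Phi_1$ in Lemma 2 gives coNP-hardness. For NP-hardness we use Selman's self-reduction for selectors [16]. Given a CNF formula $\Phi$, for $i=1,\dots,n$ we query the synthesizer on the pair $\Phi\wedge\neg x_i$ and $\Phi\wedge x_i$, and replace $\Phi$ by the formula it selects. This preserves satisfiability. If exactly one of the two is satisfiable, Lemma 2 forces the right answer, and if both are, either answer will do. At the end, the added unit clauses determine an assignment, which we test.

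Finally, let $\varphi$ be any unbounded goal. There are two infinite traces that agree on their first $|Q|$ letters, exactly one of which achieves $\varphi$. On the common prefix, $\mathcal A_\varphi$ passes through $|Q|+1$ states. All of them are nonaccepting, and all can reach acceptance. One of them repeats. So there are words $w_1,w_2,w_3$, the last two nonempty, such that $w_1w_2^\omega$ does not achieve $\varphi$, while $\mathcal A_\varphi$ accepts every $w_1w_2^iw_3$.

Modify the arena of Lemma 2 as follows. Replace each vertex other than $\top$ by a path labeled $w_2$, whose last vertex inherits the owner and the outgoing edges. Replace $\top$ by a path labeled $w_3$ that ends in a sink. Prepend a path labeled $w_1$. Strategies and environments of the two arenas correspond, and a play achieves $\varphi$ iff the original play reaches $\top$. Both reductions carry over. ∎

## 5 Synthesizing Dominant Solutions

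We now turn to reach-avoid goals $p\,\mathcal U\,g$, which include $\Diamond g$. In $G_\Phi$, the agent had to plan what to learn. We show that with a single Until such planning is unnecessary, provided a dominant solution exists.

### 5.1 Synthesis Technique

We represent the problem by an arena $G$ whose agent vertices are the states and whose environment vertices are the legal state-action pairs. Every $g$-state gets a new agent sink $\top$ as its only successor. Every state that satisfies neither $p$ nor $g$ becomes a sink. The goal is now to reach $\top$.

Given knowledge $\kappa$, let $G_\kappa$ be $G$ without the edges that contradict $\kappa$. We use the following terms relative to $\kappa$.

- A vertex is *open* if it is an environment vertex on which $\kappa$ is undefined.
- We write $u\leadsto_\kappa v$ if $G_\kappa$ has a path from $u$ to $v$, possibly of length zero, with no open vertex before $v$. The agent can follow such a path with certainty.
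- A *route* is a simple path from $s_0$ to $\top$ in $G_\kappa$.
- A vertex is *safe* if it can reach $\top$ in $G_f$ for every winnable $f\supseteq\kappa$. The set of safe vertices is $\mathit{Safe}(\kappa)$.
- A *lead* is $\top$ or a safe open vertex.

**Algorithm 2.** Start with $u=s_0$ and $\kappa=\emptyset$, and proceed as follows.

1. Select any lead $y$ with $u\leadsto_\kappa y$, and stop if there is none.
2. Move to $y$, and stop if $y=\top$.
3. Observe the successor $o$ of $y$, set $\kappa:=\kappa[y\mapsto o]$ and $u:=o$, and return to step 1.

Say that $u$ is *stuck at* $\kappa$ if a route exists, $s_0\leadsto_\kappa u$, the vertex $u$ is safe, and no lead $y$ satisfies $u\leadsto_\kappa y$.

**Theorem 4 (Correctness).** *For a reach-avoid goal, the following are equivalent:*

- *(i) a dominant solution exists;*
- *(ii) there is no $\kappa$ at which $s_0$ is stuck;*
- *(iii) Algorithm 2 is a dominant solution, however its leads are selected.*

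The difficulty is that moving to one lead may cut the agent off from others. The next subsection shows that, if the agent gets stuck, the information it missed would not have helped.

### 5.2 Correctness

A set $U$ of vertices is *$\kappa$-closed* if it contains $\top$, every non-open vertex that has a $G_\kappa$-successor in $U$, and every open vertex whose successors all lie in $U$. Let $\mathit{cl}_\kappa(X)$ be the least $\kappa$-closed set containing $X$. This is the usual attractor of $X\cup\{\top\}$, built by adding one vertex at a time. We identify a path with its set of vertices.

**Lemma 3.** *$\mathit{Safe}(\kappa)$ is the intersection of the sets $\mathit{cl}_\kappa(P)$ over all routes $P$. In particular, it is $\kappa$-closed.*

*Proof.* Let $f\supseteq\kappa$ be winnable. The vertices that reach $\top$ in $G_f$ form a $\kappa$-closed set. This set contains a route $P$, and hence contains $\mathit{cl}_\kappa(P)$.

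Conversely, let $P$ be a route. Choose $f\supseteq\kappa$ that follows $P$ and sends every open vertex outside $\mathit{cl}_\kappa(P)$ to a successor outside $\mathit{cl}_\kappa(P)$. Then $f$ is winnable, and no vertex outside $\mathit{cl}_\kappa(P)$ reaches $\top$ in $G_f$. ∎

**Lemma 4.** *Let $u$ be stuck at $\kappa$.*

- *(a) It is not the case that $s_0\leadsto_\kappa\top$.*
- *(b) Let $y$ be a safe open vertex with $s_0\leadsto_\kappa y$, let $o$ be any successor of $y$, and let $\kappa'=\kappa[y\mapsto o]$. Then $\mathit{Safe}(\kappa')=\mathit{Safe}(\kappa)$, and $u$ is stuck at $\kappa'$.*

*Proof.* We first show that
$$u\notin \mathit{cl}_\kappa(X)\quad\text{for every set } X \text{ of leads.}\tag{1}$$
By Lemma 3, all vertices of $\mathit{cl}_\kappa(X)$ are safe. Each non-open vertex of this set other than $\top$ has a successor that was added earlier. If $u$ were in the set, following such successors would give $u\leadsto_\kappa y'$ for a lead $y'$. This proves (1).

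If $s_0\leadsto_\kappa\top$, then $\mathit{cl}_\kappa(\emptyset)$ contains a route. By Lemma 3 it contains the safe vertex $u$, contradicting (1). This proves (a).

For (b), we claim that for every route $P$ there is a route $P'\subseteq \mathit{cl}_\kappa(P)$ that avoids $y$. We may assume that $y\in P$. Let $R$ be the part of $P$ strictly after $y$, and let
$$A=\mathit{cl}_\kappa(\{y\}),\qquad U=\mathit{cl}_\kappa(\{y\}\cup R)\subseteq \mathit{cl}_\kappa(P).$$
The set $U$ contains the path witnessing $s_0\leadsto_\kappa y$. Together with $R$, this gives a route inside $U$. So $u\in U$ by Lemma 3, whereas $u\notin A$ by (1).

Every vertex $v\in U\setminus(A\cup R)$ has a successor in $U\setminus A$ that was added to $U$ before $v$:

- If $v$ is not open, the successor that caused its addition lies outside $A$, since otherwise $v\in A$.
- If $v$ is open, all its successors were added earlier, and at least one lies outside $A$ for the same reason.

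Following these successors from $u$, we reach $R$ within $U\setminus A$. Precede this path by one witnessing $s_0\leadsto_\kappa u$, and continue it along $R$ to $\top$. The resulting walk lies in $U$ and avoids $y$. Removing its cycles gives $P'$, which proves the claim.

Since $P'$ avoids $y$, it is also a route for $\kappa'$. Since $y$ is safe, it belongs to $\mathit{cl}_\kappa(P')$. The closure conditions for $\kappa$ and $\kappa'$ differ only at $y$, so $\mathit{cl}_\kappa(P')$ is $\kappa'$-closed. Therefore
$$\mathit{Safe}(\kappa')\subseteq \mathit{cl}_{\kappa'}(P')\subseteq \mathit{cl}_\kappa(P')\subseteq \mathit{cl}_\kappa(P).$$
As $P$ was arbitrary, $\mathit{Safe}(\kappa')\subseteq \mathit{Safe}(\kappa)$. The reverse inclusion holds because fewer environments extend $\kappa'$.

It follows that every lead for $\kappa'$ is a lead for $\kappa$. Moreover, $u\leadsto_\kappa y$ fails because $u$ is stuck, so the same vertices are reachable from $u$ under $\leadsto_\kappa$ and under $\leadsto_{\kappa'}$. A route still exists, $u$ is still safe, and $s_0\leadsto_{\kappa'}u$. Hence $u$ is stuck at $\kappa'$. ∎

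*Proof of Theorem 4.* Clearly (iii) implies (i).

For (i) ⇒ (ii), suppose that $s_0$ is stuck at $\kappa$, and let $\sigma$ be any strategy. Its plays against all $f\supseteq\kappa$ agree up to the first open vertex, and they do not reach $\top$ before it. If they meet no open vertex, $\sigma$ loses every $f\supseteq\kappa$, and one of these is winnable because a route exists. Otherwise, the first open vertex they meet is not safe, so $\sigma$ again loses a winnable $f\supseteq\kappa$. Thus $\sigma$ is not dominant.

For (ii) ⇒ (iii), run Algorithm 2 against a winnable environment. The algorithm maintains that a route exists, that $s_0\leadsto_\kappa u$, and that $u$ is safe. The last property holds because the observed successor of a safe vertex is safe under the extended knowledge. Each round extends $\kappa$, so the algorithm stops.

Suppose it stops without reaching $\top$. Then $u$ is stuck at $\kappa$. Apply Lemma 4(b) repeatedly, with arbitrary outcomes, as long as some safe open vertex is reachable from $s_0$ under $\leadsto$. This ends with knowledge $\kappa^*$ at which $u$ is still stuck and no such vertex remains. By Lemma 4(a), $s_0\leadsto_{\kappa^*}\top$ fails as well. Since $s_0$ is always safe, it is stuck at $\kappa^*$, contradicting (ii). ∎

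### 5.3 Computational Complexity

**Theorem 5.** *For reach-avoid goals on explicit domains:*

- *deciding whether a dominant solution exists is coNP-complete;*
- *when one exists, its next action can be computed in polynomial time with an NP oracle, and this task is NP-hard.*

*Proof.* The lower bounds are instances of Theorem 3.

An environment certifies that a vertex is unsafe, and checking the certificate takes two graph searches. Algorithm 2 has at most one round per environment vertex, plus a final one. It can therefore be replayed along a history in polynomial time with an NP oracle.

By Theorem 4, no dominant solution exists iff $s_0$ is stuck at some $\kappa$. A certificate for this consists of $\kappa$, a route, and a certificate of unsafety for each open vertex $y$ with $s_0\leadsto_\kappa y$. The verifier also checks that $s_0\leadsto_\kappa\top$ fails. All checks take polynomial time. ∎

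**Running Example (cont.).** Initially, *walk* is safe and *squeeze* is not. At the table, *ask* is safe because a refusal leaves *grab* available. The action *grab* is unsafe, since it may break a block that the human would have handed over. After one refusal, the only winnable environments left are those in which *grab* succeeds, so it becomes safe. Algorithm 2 thus walks, asks once, and grabs.

## 6 Conclusion

Stationarity lowers the complexity of best-effort synthesis in the goal to PSPACE and raises it in the compact domain to EXPSPACE. Unless P = NP, polynomial-time synthesis on explicit domains is possible exactly for bounded goals. For dominant solutions on explicit domains, existence is coNP-complete for $p\,\mathcal U\,g$ and PSPACE-complete for $p_1\,\mathcal U\,(p_2\,\mathcal U\,g)$.

One gap remains. For reach-avoid goals without the promise of a dominant solution, we have shown only that synthesis on explicit domains is NP-hard and in PSPACE. We do not know whether an NP oracle suffices in that case.
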